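# The trace penalty can raise the rank of noiseless PhaseLift from one to a power of the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Low-rank methods for PhaseLift require a minimizer of small rank, and a trace penalty is commonly added to encourage one. This paper gives a random example in which the penalty has the opposite effect. The data are noiseless diffraction patterns of an $n$-pixel signal under $l\sim\beta\log n$ standard octanary masks, where $\beta\ge 1/2$. The signal is Gaussian on a sublattice of $n^{a+o(1)}$ pixels. Fix a normalized penalty $\kappa\in[0,3/2)$ and take $a>0$ small enough, depending on $\beta$ and $\kappa$. Then the following hold with probability tending to one. For $\kappa=0$, PhaseLift recovers the signal exactly. For $\kappa>0$, the minimizers have rank one if $\beta>5/\log(27/4)$ and rank at least two if $\beta$ is below this value. If also $\beta<1/\log5$, every minimizer has rank at least a positive power of $n$. For $\beta$ slightly below $1/\log 5$, the rank is exactly one more than the number of pixels at which all masks have maximal modulus.

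**Keywords** Phase retrieval · PhaseLift · Low-rank optimization · Trace penalty · Coded diffraction patterns

## 1 Introduction

In phase retrieval from coded diffraction patterns, a signal $x\in\mathbb C^n$ is multiplied by $l$ known masks and the squared moduli of the Fourier transforms are recorded. This gives $m=ln$ intensities $b=|Zx|^2$. PhaseLift [CESV13, CSV13] estimates $xx^*$ by minimizing

$$H(X)=\frac1{2m}\sum_{i=1}^m\big(\operatorname{diag}(ZXZ^*)-b\big)_i^2+\kappa\operatorname{tr}X \tag{1.1}$$

over Hermitian positive semidefinite matrices.

Building on [BM03, JBAS10], Huang, Gallivan and Zhang [HGZ15] minimize $F_p(Y)=H(YY^*)$ over $Y\in\mathbb C^{n\times p}$ instead. Their Theorem 2 certifies that a rank deficient minimizer of $F_p$ solves the convex problem. They apply it with small $p$, on the premise that the desired minimizer of $H$ has rank one, and their main algorithm only decreases $p$. The reach of this approach therefore depends on the actual rank of the minimizers of (1.1).

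For $\kappa=0$ and noiseless data, the rank is one whenever recovery is exact. Exact recovery from random masks is studied in [CLS15, GKK17, HL26]. Landscape guarantees for $F_p$ with polylogarithmic $p$ are given in [McR26, CJWX26]. The lower bounds on $p$ in [WW20, OSV22] and the counterexamples in [MZ26] concern a different obstruction, namely spurious stationary points for specially constructed costs.

Less is known about the rank for $\kappa>0$. Solutions of rank above one are observed in practice [CG19], and Bach [Bac08] gives conditions for rank consistency in fixed dimension. The closest result is due to McRae [McR24]. It shows that trace norm regularization essentially preserves the rank of the ground truth, provided that the measurements satisfy a restricted isometry property and the penalty dominates the noise. That paper asks whether weaker assumptions on the measurements suffice.

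This paper shows that exact recovery and the absence of noise do not suffice, even for the standard random masks of [CLS15]. Let $l\sim\beta\log n$ with $\beta\ge1/2$, let $x$ be Gaussian on a sufficiently sparse sublattice, and put

$$\beta_1=\frac1{\log5}\approx0.621,\qquad \beta_2=\frac5{\log(27/4)}\approx2.618 .$$

Theorem 1 shows that recovery is exact for $\kappa=0$, and that $\beta_2$ is the threshold for rank one for each fixed $\kappa\in(0,3/2)$. For these $\kappa$ and $\beta<\beta_1$, Theorem 2 shows that every minimizer satisfies

$$\min(K+1,n^{c_0})\le\operatorname{rank}X\le K+1 .$$

Here $K=n^{1-\beta\log5+o(1)}$ counts the pixels at which all masks have maximal modulus, and $c_0>0$ does not depend on $\beta$. Hence no polylogarithmic $p$ can reach the minimum or produce the certificate, whatever algorithm is used. This appears to be the first polynomial lower bound on the solution rank for noiseless PhaseLift with random masks.

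The mechanism is as follows. The penalty shrinks the signal, and the missing intensity is restored most cheaply on the pixels that receive the most light. Each such pixel also acquires a small, spread out correction whose measurements fluctuate. Averaging out these fluctuations requires many pixels.

Several ideas in the proofs are borrowed. The argument for $\kappa=0$ uses an inexact dual certificate as in [CSV13]. Theorem 2 uses the leave-one-out method, as in [EK+13]. Appendix A controls an adaptively chosen vector by its information content, as in [RZ16], together with Marton's coupling.

Section 2 fixes notation and Section 3 describes the model. Sections 4 and 5 prove Theorems 1 and 2. Section 6 draws the consequences for low-rank methods, and Section 7 concludes.

## 2 Notation

An *array* $u=(u_{r,\chi})$ is indexed by a mask $r$ and a frequency $\chi$. Its $r$-th row is $u_r$, and $\bar u_r$ and $\bar u$ denote the row mean and the overall mean. Functions of arrays act entrywise. For arrays and their rows, $\langle\cdot,\cdot\rangle$, the associated norm $\|\cdot\|$ and $\|\cdot\|_1$ are defined by **averages**. For vectors indexed by pixels, $\|\cdot\|_2$ is the Euclidean norm. For Hermitian matrices, $\|\cdot\|$ is the spectral norm and $\langle A,B\rangle=\operatorname{tr}AB$.

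The abbreviation w.h.p. means with probability tending to one as $n\to\infty$. The letters $c,C$ denote positive constants independent of $n$, and polylog stands for $(\log n)^C$. The symbol $o_a(1)$ denotes a quantity whose norm is w.h.p. below any prescribed $\varepsilon>0$ once the exponent $a$ of Section 3.1 is small enough.

The following standard inequalities are used.

- **Gaussian concentration** [BLM13, Pis86]. Let $x\sim\mathcal{CN}(0,I_d/d)$. An $L$-Lipschitz function of $x$ deviates from its mean or median by $t$ with probability at most $Ce^{-cdt^2/L^2}$. Also $\|F-\mathbb EF\|_{L^q}\le C\sqrt{q/d}\,\big\|\|\nabla F\|_2\big\|_{L^q}$ for $q\ge2$.
- **Product measures** [BLM13]. A convex $L$-Lipschitz function of independent bounded variables exceeds its median by $t$ with probability at most $Ce^{-ct^2/L^2}$. In a product of $d$ spaces, the points at Hamming distance more than $t$ from a set of measure at least $1/3$ have measure at most $Ce^{-ct^2/d}$.
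- **Marton's inequality** [BLM13]. A law $\rho$ can be coupled to a product law $\pi$ on $l$ coordinates so that the expected fraction of differing coordinates is at most $\sqrt{\mathrm{KL}(\rho\|\pi)/2l}$.
- **Matrix concentration** [Tro12]. Independent Hermitian $d\times d$ matrices satisfy $\mathbb P(\lambda_{\max}(\sum B_r)\ge t)\le de^{-t}\prod\|\mathbb Ee^{B_r}\|$. If $\|B_r\|\le R$, the average of $l$ of them deviates from its mean by $t$ with probability at most $2de^{-clt^2/R^2}$.
- **Hypercontractivity** [OD14, Chapter 10]. A polynomial $F$ of degree $T$ in independent discrete variables whose atoms have mass at least $1/20$ satisfies $\|F\|_{L^q}\le C_q^T\|F\|_{L^2}$.

## 3 PhaseLift for Signals on a Sublattice

### 3.1 Measurement Model

The pixels form the group $G=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_s}$ of order $n$, with $s$ fixed. For each character $\chi$ of $G$,

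$$(Zv)_{r,\chi}=\sum_k\bar\chi(k)w_r(k)v(k).$$

The mask entries are independent and *octanary*. The phase is uniform on $\{\pm1,\pm\sqrt{-1}\}$. Independently, the squared modulus is $1/2$ with probability $4/5$ and $3$ with probability $1/5$. Thus $\mathbb E|w|^2=1$ and $\mathbb E|w|^4=2$.

The following is assumed throughout.

**Assumption 1** *The number of masks is $l=(\beta+o(1))\log n$ with $\beta\ge1/2$ fixed. The signal is supported on a subgroup $\Gamma\subset G$ of order $d=n^{a+o(1)}$, with $0<a\le1/10$ fixed. Its entries on $\Gamma$ are independent $\mathcal{CN}(0,1/d)$ variables, independent of the masks.*

Such subgroups exist for every $a$ when the $n_j$ are powers of two. The support is not used in (1.1). Since $\sum b_i^2\sim2m$, the scaling of $\kappa$ agrees asymptotically with [HGZ15, Section 6.1].

The *exposure* of a pixel is $P(k)=l^{-1}\sum_r|w_r(k)|^2$. A pixel is *saturated* if $P(k)=3$, and $K$ is the number of saturated pixels.

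By binomial large deviations, $\max_kP(k)$ converges in probability to a constant $M_\beta$. For $\beta\le\beta_1$ it equals $3$. Otherwise $M_\beta=\frac12+\frac52q$, where $q>1/5$ solves $\beta\,\mathrm{KL}(q\|\frac15)=1$. As $\mathrm{KL}(\frac35\|\frac15)=1/\beta_2$, one has $M_\beta>2$ exactly when $\beta<\beta_2$. Put

$$M=\max(M_\beta,2),\qquad\alpha=\kappa(1-1/M),\qquad\tau=\kappa(M-2)/M^2 .$$

A pixel is *hot* if $P(k)>M-g$. Since $\frac12\log5>0.8$, the constant $g\in(0,1/4)$ can be chosen so that a pixel is hot with probability at most $n^{-0.79}$. One value of $g$ serves for all $\beta\le\beta_1$. For $\beta>\beta_2$, take $g<2-M_\beta$, so that w.h.p. no pixel is hot.

Lemma 1 describes the arrangement of these pixels.

**Lemma 1** *For small $a$, the following hold w.h.p.*

1. *$P(k)=1+o_a(1)$ uniformly on $\Gamma$, and each coset of $\Gamma$ contains at most one hot pixel.*
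2. *Let $\mathcal T\subset G/\Gamma$ consist of $0$ and the cosets with a hot pixel. The differences $t-t'$ of ordered pairs of distinct elements of $\mathcal T$ are all different.*
3. *Let $\beta<\beta_2$ and fix $\varepsilon>0$. For every $r$, the average of $|w_r(k)|^2$ over the pixels with $P(k)>M-\varepsilon$ is within $2\varepsilon$ of $M$.*

*Proof* Statement 1 follows from Hoeffding's inequality and $nd\,n^{-1.58}\to0$.

Let $N=n/d$. A coincidence in statement 2 is a linear equation, with coefficients $\pm1$ or $\pm2$, in $j\le4$ distinct nonzero cosets. It has at most $2^sN^{j-1}$ solutions. Hence the expected number of coincidences is $O(n^{0.84}/N)=o(1)$.

In statement 3 there are at least $n^c$ such pixels. Given the exposures, their values $|w_r(k)|^2$ are independent with means $P(k)$, and Hoeffding's inequality applies. ∎

### 3.2 Reduction to Blocks

A *block* $w$ is a list of $l$ masks on $\Gamma$. After an origin is chosen in a coset $t$, the masks on that coset form a block $w^t$. From now on, arrays are indexed by the characters of $\Gamma$.

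Let $Z_w$ be the measurement matrix of a block and let $D_r=\operatorname{Diag}(w_r)$. Define

$$\mathcal A_w(X)=\operatorname{diag}(Z_wXZ_w^*),\qquad \mathcal A_w^*(u)=\frac1l\sum_rD_r^*\,\mathsf C(u_r)D_r,\qquad S_w(\lambda)=\kappa I+\mathcal A_w^*(\lambda).$$

Here $\mathsf C(u_r)_{jk}=\hat u_r(j-k)$ with $\hat u_r(k)=d^{-1}\sum_\chi u_{r,\chi}\chi(k)$, so the eigenvalues of $\mathsf C(u_r)$ are the $u_{r,\chi}$. The map $\mathcal A_w^*$ is order preserving, and $\mathcal A_w^*(1)=P_w$ is the diagonal matrix of exposures. Moreover,

$$\|Z_wv\|\le\sqrt3\|v\|_2,\qquad\|\mathcal A_w^*(u)\|\le3\|u\|_\infty .$$

The subscript $t$ abbreviates $w^t$.

All minimizers of $H$ have the same residual $\lambda^\star$, by strict convexity of the squared loss. Conjugation by a character that is trivial on $\Gamma$ preserves $H$. Therefore $\lambda^\star$ depends only on the restriction of $\chi$ to $\Gamma$, and the block diagonal part of a minimizer is again a minimizer. The gradient of $H$ at a minimizer $X$ is $\bigoplus_tS_t(\lambda^\star)$, and the optimality conditions give

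$$\lambda^\star+b=\sum_t\mathcal A_t(X_{tt}),\qquad S_t(\lambda^\star)\succeq0,\qquad S_t(\lambda^\star)X_{tt'}=0. \tag{3.1}$$

It follows that $\lambda^\star$ is the projection of $-b$ onto $\bigcap_t\mathcal C_t$, where $\mathcal C_t=\{\lambda:S_t(\lambda)\succeq0\}$.

A *shift* $\chi\mapsto\chi\chi'$ of all rows of $\lambda$ conjugates $S_w(\lambda)$ by the diagonal matrix of a character. Thus each $\mathcal C_t$ is closed, convex and shift invariant, and contains $0$.

## 4 The Threshold for Rank One

This section locates the minimizers up to an error $o_a(1)$. Section 4.1 uses the randomness of the signal and Section 4.2 that of the masks. Section 4.3 combines them.

### 4.1 Dependence on the Signal

Fix the masks and put $\tilde b=\min(b,\log^2n)$. An array $u(x)$ is *regular* if it is obtained from $\tilde b(x)$ by a 1-Lipschitz map that fixes $0$ and commutes with shifts. The projection of $-\tilde b$ onto an intersection of sets $\mathcal C_t$ is an example.

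**Lemma 2** *A regular array is $C\log n$-Lipschitz in $x$. With probability at least $1-e^{-c\log^2n}$ over $x$,*

$$b=\tilde b,\qquad\|u\|_\infty\le\mathrm{polylog},\qquad|\hat u_r(k)|\le d^{-1/3}\quad(k\ne0).$$

*Moreover, w.h.p. the empirical distribution and each fixed moment of $b_r$ converge, uniformly in $r$, to those of a standard exponential variable.*

*Proof* The Lipschitz bound follows from $\|Z_0v\|\le\sqrt3\|v\|_2$. Multiplying $x$ by a character preserves its law and shifts $u$. Hence $\mathbb E\hat u_r(k)=0$ for $k\ne0$, and $|\mathbb Eu_{r,\chi}|=|\mathbb E\bar u_r|\le\mathrm{polylog}$.

The Lipschitz constants of $\hat u_r(k)$ and $u_{r,\chi}$ are polylog and $\sqrt d\cdot\mathrm{polylog}$, so Gaussian concentration gives the two bounds. Each $b_{r,\chi}$ is exponential with mean $d^{-1}\sum_{k\in\Gamma}|w_r(k)|^2\le3$, and this mean is w.h.p. $1+o(1)$ for all $r$. A union bound gives $b=\tilde b$, and concentration of row averages gives the last statement. ∎

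### 4.2 Estimates for a Block

Lemma 3 bounds $\mathcal A_w^*(u)$ for arrays with exponential tails. A *random block* has independent octanary entries.

**Lemma 3** *Let $w$ be a random block and $u\ge0$ an array such that the pairs $(u_r,w_r)$ are independent. For $L>0$ put $\Theta=1+2\max_r(\mathbb E\|e^{u_r/L}-1\|^2)^{1/2}$. Then, for $y>0$,*

$$\mathbb P\big(\|\mathcal A_w^*(u)\|>3L(y+\log\Theta)\big)\le2de^{-ly}.$$

*Proof* Rotate the phase of each entry by $\pm\arccos(|w_r(k)|/\sqrt3)$. This writes $D_r=\frac{\sqrt3}2(\Omega_r^++\Omega_r^-)$, where each $\Omega_r^\pm$ is diagonal and unitary with independent centered entries. Then

$$D_r^*\mathsf C(u_r)D_r\preceq\tfrac32\sum_\pm(\Omega_r^\pm)^*\mathsf C(u_r)\Omega_r^\pm .$$

For either sign, $\exp(\Omega^*\mathsf C(u_r)\Omega/L)=\Omega^*\mathsf C(e^{u_r/L})\Omega$. For a unit vector $v$, each Fourier coefficient of $\Omega v$ has second moment $1$ and fourth moment at most $3$. By the Cauchy–Schwarz inequality, the expected exponential has norm at most $\Theta$. Matrix concentration completes the proof. ∎

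Lemma 4 has a failure probability small enough for a union bound over all cosets. Its second statement allows $u$ to depend on the block.

**Lemma 4** *For every $\varepsilon>0$ there are $\varepsilon',a_0>0$ such that, for $a\le a_0$, the pair $(x,w^0)$ has w.h.p. the following properties. Both statements hold for $w=w^0$, and they hold for an independent random block $w$ with conditional probability at least $1-n^{-10}$.*

1. *$\|\mathcal A_w^*(b)-P_w\|\le\varepsilon$, with $P_w$ replaced by $I+xx^*$ when $w=w^0$.*
2. *$\|\mathcal A_w^*(u)\|\le\varepsilon$ for all $u$ with $0\le u\le b+1$ and $\|u\|\le\varepsilon'$.*

*Proof* Split $b=\min(b,R)+b'$, where $R$ is a large constant.

*The tail.* Given $x$ with $\|x\|_2\le2$, the entries of $Z_0x$ are uniformly sub-Gaussian. In Lemma 3 with $u=b'$ and a large absolute $L$, one therefore has $\Theta\to1$ as $R\to\infty$. So for any $\varepsilon_1>0$, large $R$ and small $a$, w.h.p. $\|\mathcal A_w^*(b')\|\le\varepsilon_1$ for both kinds of block. A diagonal entry then shows that $b'$ has mean at most $2\varepsilon_1$.

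For an independent block, the probability must be improved. Consider the seminorm $\langle b',|Z_wv|^2\rangle^{1/2}$. Its supremum over $\|v\|_2\le1$, $\|v\|_\infty\le d^{-1/10}$ is convex and $d^{-1/10}\log n$-Lipschitz in $w$. For most $(x,w^0)$ its median is at most $\sqrt{\varepsilon_1}$. It thus exceeds $2\sqrt{\varepsilon_1}$ with probability at most $\exp(-d^{1/10})$.

A unit vector has at most $d^{1/5}$ entries larger than $d^{-1/10}$. By Lemma 2, their squared seminorm is at most $6\varepsilon_1+3d^{1/5-1/3}$. Hence $\|\mathcal A_w^*(b')\|\le C\varepsilon_1$ with the required probability.

*Statement 1.* For $w^0$, the moments of the masks give

$$\mathbb E\,b_i|(Z_0v)_i|^2=\|x\|_2^2\|v\|_2^2+|x^*v|^2.$$

Truncation at $R$ changes this by $O(e^{-cR})\|v\|_2^2$, and matrix concentration applies to the truncated terms. For an independent block, the row means of $\min(b,R)$ are $1-e^{-R}+o(1)$. After they are subtracted, Lemma 2 and (A.2) of Appendix A apply.

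*Statement 2.* Use $u\le b'+\min(u,R+1)$. For unit $v$, (A.1) with accuracy $\varepsilon_2$ gives

$$\langle\min(u,R+1),|Z_wv|^2\rangle\le2R_1^2\|u\|+2(R+1)\varepsilon_2^2 .$$

Choose $\varepsilon_2$ small, and then $\varepsilon'$. ∎

A block is called *good* if it satisfies Lemma 4 at the finitely many accuracies needed below. W.h.p. all the blocks $w^t$ are good.

### 4.3 Structure of the Minimizers

The residual is compared with $\lambda^{\rm ref}=-\alpha b+M\tau$. Lemma 5 is stated so that it also covers the auxiliary problem of Section 5.

**Lemma 5** *Let $0<\kappa<3/2$ and $\|\lambda\|\le\|b\|$. Suppose that $\lambda+b=\sum_{j\ge0}\mathcal A_j(X_j)$ with $X_j\succeq0$, where $j=0$ refers to $w^0$. Suppose that, apart from terms of total trace $O(n^{-1/2})$, the blocks are good and have exposures at most $M+o(1)$. Finally suppose that*

$$\sum_j\langle S_j(\lambda),X_j\rangle=0,\qquad S_0(\lambda)\succeq0,\qquad\tau(\kappa+M\bar\lambda)\ge-o_a(1).$$

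*Then $\|\lambda-\lambda^{\rm ref}\|=o_a(1)$, $X_0=(1-\alpha)xx^*+o_a(1)$ in trace norm, and $\sum_{j\ne0}\operatorname{tr}X_j=\tau+o_a(1)$. Moreover, for $w^0$ and for every other good block $w$,*

$$S_0(\lambda)\succeq\alpha(I-xx^*)-o_a(1)I,\qquad S_w(\lambda)\succeq\kappa(I-P_w/M)-o_a(1)I. \tag{4.1}$$

*Proof* The total trace is bounded because $P_w\succeq I/2$. By Lemma 2, $\langle\lambda^{\rm ref},b\rangle$ and $M\langle\lambda^{\rm ref},1\rangle$ both equal $-\kappa+o(1)$. Take the inner product of $\lambda-\lambda^{\rm ref}$ with

$$\lambda-\lambda^{\rm ref}=\sum_j\mathcal A_j(X_j)-(1-\alpha)b-M\tau .$$

The three displayed hypotheses give

$$\|\lambda-\lambda^{\rm ref}\|^2+\sum_j\langle S_j(\lambda^{\rm ref}),X_j\rangle\le o_a(1).$$

By Lemmas 1 and 4,

$$S_0(\lambda^{\rm ref})=\alpha(I-xx^*)+o_a(1),\qquad S_w(\lambda^{\rm ref})=\kappa(I-P_w/M)+o_a(1).$$

The exceptional blocks contribute at most $n^{-1/2}\mathrm{polylog}$. It follows that $\|\lambda-\lambda^{\rm ref}\|$, $\langle I-xx^*,X_0\rangle$ and $\sum_{j\neq0}\langle I-P_j/M,X_j\rangle$ are all $o_a(1)$.

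Let $\mu=\operatorname{tr}X_0$ and $\mu'=\sum_{j\ne0}\operatorname{tr}X_j$. Pairing $\lambda+b$ with $1$ and with $b$ gives, up to $o_a(1)$,

$$\mu+M\mu'=1-\alpha+M\tau,\qquad2\mu+M\mu'=2(1-\alpha)+M\tau .$$

This determines both traces. Finally, $\lambda\ge-b$ implies $(\lambda^{\rm ref}-\lambda)_+\le b+1$, so the second statement of Lemma 4 gives (4.1). ∎

Put $g_0=\kappa g/4$. If a good block has no hot pixel, (4.1) gives $S_w(\lambda)\succeq g_0I$. If its only hot pixel is the origin, the same bound holds after deleting that row and column. In that case the second smallest eigenvalue is at least $g_0$, and for unit $y$,

$$y^*S_w(\lambda)y\le o_a(1)\quad\Longrightarrow\quad\|y-y(0)e_0\|_2=o_a(1). \tag{4.2}$$

**Theorem 1** *Fix $\beta\ge1/2$ and $\kappa\in[0,3/2)$. There is $a_0>0$ such that, under Assumption 1 with $a\le a_0$, the following hold w.h.p.*

1. *If $\kappa=0$, then $xx^*$ is the only minimizer of $H$.*
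2. *If $\kappa>0$ and $\beta>\beta_2$, every minimizer has rank one.*
3. *If $\kappa>0$ and $\beta<\beta_2$, every minimizer has rank at least two.*

*Proof* Let $\kappa=0$. For $h\in\mathbb C^\Gamma$ with $x^*h$ real, put $U=\operatorname{Re}(\overline{Z_0x}\,Z_0h)$. The moments of the masks give $\mathbb EU_i^2\ge\frac12\|x\|_2^2\|h\|_2^2$. Discard the terms with $b_i>R$ and apply matrix concentration to this real quadratic form. It follows that w.h.p. $\|U\|^2\ge\|h\|_2^2/3$ for all such $h$.

The set $E=\{i:|U_i|>\|U\|_1/\theta\}$ has density at most $\theta$. For a small constant $\theta$, Lemma 4 with $\varepsilon=1/10$ applies to $b1_E$ and gives $\|U1_E\|^2\le\|h\|_2^2/10$. The remaining entries contribute at most $\|U\|_1^2/\theta$. Thus $\|U\|_1\ge c\|h\|_2$, with $c$ independent of $a$.

Write the block diagonal part of a minimizer as $xx^*+xh^*+hx^*+W$, with $h$ as above, $W\succeq0$ and $Wx=0$. The measurements of the last three terms sum to zero, so $c\|h\|_2\le3\operatorname{tr}W$. Pairing these measurements with $2-b$ and using Lemma 4 gives $\operatorname{tr}W\le o_a(1)\|h\|_2$. Therefore $h=0$ and $W=0$. Positive semidefiniteness forces the off-diagonal blocks to vanish.

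Now let $\kappa>0$. Lemma 5 applies to (3.1). Its last hypothesis is trivial if $\beta>\beta_2$. Otherwise it follows by averaging the diagonal entries of the gradient over the pixels in statement 3 of Lemma 1.

By (4.1), $S_t(\lambda^\star)$ can be singular only for $t\in\mathcal T$, and its kernel is then spanned by one unit vector $v_t$. Up to a phase, $v_t$ is within $o_a(1)$ of $x$ if $t=0$, and of the coordinate vector of the hot pixel otherwise. Hence $Z_tv_t$ vanishes on only an $o_a(1)$ fraction of the indices.

By (3.1), every minimizer has the form $X=\sum\gamma_{tt'}v_tv_{t'}^*$. Its measurements are unchanged when $\chi$ is multiplied by a character of $G/\Gamma$. Take their Fourier coefficient at $t-t'\ne0$. By Lemma 1 only one pair contributes, so $\gamma_{tt'}(Z_tv_t)\overline{(Z_{t'}v_{t'})}=0$. Therefore $\gamma_{tt'}=0$ and

$$X=\sum_{t\in\mathcal T}\mu_tv_tv_t^*,\qquad\mu_0=1-\alpha+o_a(1),\qquad\sum_{t\ne0}\mu_t=\tau+o_a(1), \tag{4.3}$$

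where $\mu_t=0$ if there is no kernel. Here $\alpha<1$. If $\beta>\beta_2$ then $\mathcal T=\{0\}$, and if $\beta<\beta_2$ then $\tau>0$. ∎

## 5 Minimizers of Polynomial Rank

In this section $1/2\le\beta<\beta_1$ and $0<\kappa<3/2$. Hence $M=3$, $\alpha=2\kappa/3$ and $\tau=\kappa/9$. Constants do not depend on $\beta$ unless this is stated.

By (4.3), it remains to count the positive weights $\mu_t$, which requires polynomial accuracy. Section 5.1 constructs an approximate residual that is independent of all blocks except $w^0$. Sections 5.2 and 5.3 study a saturated block at this residual, and Section 5.4 counts the weights.

### 5.1 An Averaged Problem

Let $\nu$ be the law of a random block conditioned on $w_r(0)=\sqrt3$ for all $r$. This conditioning multiplies probabilities by at most $20^l\le n^2$. The function

$$\Phi(\lambda)=\mathbb E_\nu\lambda_{\min}(S_w(\lambda))$$

is concave and shift invariant. Let $\lambda^\circ$ be the projection of $-b$ onto $\mathcal C_0\cap\{\Phi\ge0\}$. Since $0$ is strictly feasible, there are $X^\circ\succeq0$ and $\tau^\circ\ge0$ such that

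$$\lambda^\circ+b=\mathcal A_0(X^\circ)+\tau^\circ\varphi,\qquad S_0(\lambda^\circ)X^\circ=0,\qquad\tau^\circ\Phi(\lambda^\circ)=0. \tag{5.1}$$

Here $\varphi=\mathbb E_\nu\psi_w$ and $\psi_w=\mathcal A_w(Y_w)$, where $Y_w\succeq0$ has trace one and is supported on the lowest eigenspace of $S_w(\lambda^\circ)$. Denote the lowest eigenvalue by $f_w$.

The diagonal entry at the origin gives $\kappa+3\bar\lambda^\circ\ge f_w$, so Lemma 5 applies. Thus $\tau^\circ=\kappa/9+o_a(1)$ and $\Phi(\lambda^\circ)=0$. Also $X^\circ=(1-\alpha+o_a(1))y_0y_0^*$ for a unit vector $y_0$, and the second smallest eigenvalue of $S_0(\lambda^\circ)$ is at least $\alpha/2$. Put $\psi_0=\mathcal A_0(y_0y_0^*)$.

A block in the support of $\nu$ is *admissible* if it is good and has no second hot pixel. The other blocks have measure at most $n^{-1/2}$. For an admissible block, $f_w=o_a(1)$ and the spectral gap is at least $g_0/2$. Hence $Y_w=y_wy_w^*$ with $y_w=e_0+o_a(1)$.

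Lemma 6 gives bounds on each row of $\lambda^\circ$.

**Lemma 6** *There is $L=L(\kappa)$ such that, for small $a$, w.h.p. $\bar\lambda_r^\circ=-\kappa/3+o_a(1)$ for all $r$, and*

$$\lambda^\circ\in\mathcal L:=\{\lambda:\|e^{|\lambda_r|/L}\|_1\le10\text{ for all }r\}.$$

*Proof* The first statement follows by taking row means in (5.1).

Fix a typical $w^0$. Let $\mathcal G$ be the set of signals, of measure $1-o(1)$, for which the preceding conclusions hold. Take $x,x'\in\mathcal G$ and mark the objects of $x'$ by primes. By Lemma 4,

$$\|b-b'\|^2\le2(x-x')^*\mathcal A_0^*(b+b')(x-x')\le C\|x-x'\|_2^2 .$$

Equation (5.1) and $\Phi(\lambda^\circ)=0$ give

$$\langle X^{\circ\prime},S_0(\lambda^\circ)\rangle+\tau^{\circ\prime}\,\mathbb E_\nu\langle Y_w',S_w(\lambda^\circ)-f_wI\rangle=\langle\lambda^{\circ\prime}+b',\lambda^\circ-\lambda^{\circ\prime}\rangle\le\tfrac14\|b-b'\|^2 .$$

The inequality follows by adding $\langle\lambda^\circ+b,\lambda^{\circ\prime}-\lambda^\circ\rangle\ge0$.

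By the spectral gaps, the squared distance from $y_0'$ to $\mathbb Cy_0$ is at most $C\|x-x'\|_2^2$. So is the mean squared distance from $y_w'$ to $\mathbb Cy_w$ over the blocks admissible for both signals. Rows of $Z_w$ have squared length at most $3d$, and $dn^{-1/2}\to0$. Hence, for each index $i$,

$$(\lambda^{\circ\prime}+b')_i\le C(\lambda^\circ+b)_i+Cd\|x-x'\|_2^2+C. \tag{5.2}$$

The nonnegative array $\lambda^\circ+b$ has bounded row means on a modulation invariant set that contains $\mathcal G$. By symmetry and Markov's inequality, $\{x\in\mathcal G:(\lambda^\circ+b)_i\le C\}$ has measure at least $1/2$. Apply Gaussian concentration to the distance from this set. Together with (5.2) and $\lambda^\circ\ge-b$, this gives $\mathbb E[e^{2|\lambda_i^\circ|/L};\mathcal G]\le2$ for a suitable $L$.

Each row mean of $\min(e^{|\lambda^\circ|/L},l^2)$ therefore has median at most $8$. When $b=\tilde b$, it is a polylog-Lipschitz function of a regular array. So w.h.p. it is at most $9$ for all $r$. The row means of the excess over $l^2$ have total expectation at most $2/l$ on $\mathcal G$. ∎

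### 5.2 Delocalization

Lemma 7 shows that $y_w$ is spread out in frequency, and in space away from the origin.

**Lemma 7** *For small $a$ there are $L_1=L_1(\kappa)$ and $c>0$, and for each $\zeta>0$ there is $\zeta'>0$, such that the following holds w.h.p. Outside a set of $\nu$-measure $n^{-5}$, an admissible block satisfies $\|S_w(\lambda^\circ)\|\le L_1$ and*

$$\|y_w|_B\|_2\le n^{-c}\quad\text{for all }B\subset\Gamma\setminus\{0\}\text{ with }|B|\le d^{3/5}, \tag{5.3}$$

$$\|\mathcal A_w^*(u)y_w\|_2\le n^{-\zeta'}\quad\text{for all }u\text{ with }\|u\|_\infty\le1,\ \|u\|\le n^{-\zeta}. \tag{5.4}$$

*Proof* Fix $w^0$. Project $-\tilde b$ onto $\mathcal C_0\cap\{\Phi\ge0\}$ and then onto $\mathcal L$. The result $\lambda(x)$ is regular and equals $\lambda^\circ$ w.h.p.

Let $w$ first be an unconditioned random block. By Lemma 3, there is $L_1$ such that $\|S_w(\lambda)\|\le L_1$ with probability $1-n^{-10}$ for each $\lambda\in\mathcal L$. Put $Q=I-S_w(\lambda)/L_1$. The same lemma gives $\mathbb E\|Q\|^{2T}\le C^T$ for $T\le\log d$.

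The law of $w$ is translation invariant and the matrices $\mathsf C(\lambda_r)$ commute with translations. Therefore $\mathbb E|(Z_wQ^Te_k)_i|^2$ does not depend on $k$. Averaging over $k$ bounds it by $3\mathbb E\|Q\|^{2T}$. This entry is a polynomial of degree at most $2T+1$ in the masks, so hypercontractivity gives

$$\|(Z_wQ^Te_k)_i\|_{L^q}\le C_q^{T+1}\qquad(\lambda\in\mathcal L). \tag{5.5}$$

For $k\ne0$ let $F=e_k^*Q^Te_0$. A modulation of $x$ multiplies $F$ by the value of a character at $k$, so $\mathbb E_xF=0$ for every $w$. The gradient of $F$ with respect to $\lambda$ is

$$-L_1^{-1}\sum_{j<T}\overline{(Z_wQ^je_k)}\,(Z_wQ^{T-1-j}e_0).$$

The Gaussian $L^q$ inequality and (5.5) give, jointly over $(x,w)$ and with a larger $C_q$,

$$\|F\|_{L^q}\le C_q^{T+1}d^{-1/2}\,\mathrm{polylog}.$$

Choose $q$ large, and then $T=\lfloor\theta\log d\rfloor$ with $\theta>0$ small. Markov's inequality gives $2^T|F|\le d^{-2/5}$ for all $k\ne0$, except with probability $n^{-10}$. By Fubini's theorem, for most $x$ the exceptional set has $\nu$-measure at most $n^{-7}$.

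For an admissible block with $\|S_w(\lambda^\circ)\|\le L_1$, the spectral gap gives

$$y_w=\gamma_TQ^Te_0+O(\rho^T),\qquad|\gamma_T|\le2^{T+1},$$

with a constant $\rho<1$. Thus $\|y_w|_B\|_2\le2d^{-1/10}+C\rho^T$, which proves (5.3). Similarly,

$$\|\mathcal A_w^*(u)y_w\|_2\le C2^T\|Z_wQ^Te_0\|_\infty\|u\|+C\rho^T\|u\|_\infty .$$

Choose new values of $q$ and $\theta$, depending on $\zeta$. By (5.5), $2^T\|Z_wQ^Te_0\|_\infty\le n^{\zeta/2}$ except with probability $n^{-10}$. This proves (5.4). ∎

### 5.3 Concentration and Separation

Lemma 8 shows that any fixed linear test takes nearly the same value on almost all saturated blocks, although their measurements are not close to one another.

**Lemma 8** *For small $a$ there is $\eta=n^{-c}$ such that the following holds w.h.p. For each array $u$ with $\|u\|_\infty\le1$, outside a set of $\nu$-measure $n^{-4}$ an admissible block satisfies*

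$$|f_w|\le\eta,\qquad|\langle u,\psi_w-\varphi\rangle|\le\eta,\qquad\min_{z\in\operatorname{span}(\varphi,\psi_0)}\|\psi_w-z\|_1\ge c\,l^{-1/2}.$$

*Proof* Let $\mathcal W$ be the set of admissible blocks that satisfy (5.3) and $\|S_w(\lambda^\circ)\|\le L_1$.

*Concentration.* Suppose that $w,w'\in\mathcal W$ differ only on a set $B$ of at most $d^{3/5}$ pixels. For unit $y$,

$$\|\mathcal A_w(yy^*)-\mathcal A_{w'}(yy^*)\|_1\le12\|y|_B\|_2.$$

Use each of $y_w,y_{w'}$ as a test vector for the other block. This gives $|f_w-f_{w'}|\le n^{-c}$, and the spectral gap then gives $\|\psi_w-\psi_{w'}\|_1\le n^{-c}$ for a smaller $c$.

Let $F(w)$ be $f_w$, $\langle u,\psi_w\rangle$ or $\|\psi_w-\varphi\|_1$. The two subsets of $\mathcal W$ on which $F$ is at least, or at most, its median have measure at least $1/3$. By Hamming concentration, $F$ is within $n^{-c}$ of its median on $\mathcal W$, except on a set of measure $\exp(-d^{1/10})$. Since $|F|\le\mathrm{polylog}$ and $\nu(\mathcal W^c)\le2n^{-1/2}$, the median may be replaced by the mean. As $\mathbb E_\nu f_w=0$, the first two bounds follow.

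*Size of the fluctuation.* For $w\in\mathcal W$, write $y_w$ as a multiple of $e_0+h$ with $h(0)=0$. Put $h=0$ outside $\mathcal W$. Let $S'$ be the submatrix of $S_w(\lambda^\circ)$ away from the origin. On $\mathcal W$,

$$h=-(S'-f_wI)^{-1}\xi,\qquad\xi(k)=\frac{\sqrt3}l\sum_r\overline{w_r(k)}\,\hat\lambda_r^\circ(k)\quad(k\neq 0),$$

and the spectrum of $S'-f_wI$ lies in $[g_0/2,2L_1]$.

The vector $\xi$ is a sum of $l$ independent symmetric vectors. By Lemma 5, the row variances of $\lambda^\circ$ average to $\alpha^2+o_a(1)$. Hence the squared lengths of the summands have a total between $c/l$ and $C/l$. The Khinchin–Kahane inequality gives

$$\mathbb E\|h\|_2\ge c\,l^{-1/2},\qquad\mathbb E\|h\|_2^2\le C/l,$$

with constants independent of $a$.

Fix $r$, resample the $r$-th mask away from the origin, and call the resulting vector $h'$. This changes $\xi$ by $O(1/l)$. It changes $S_w(\lambda^\circ)$ by at most $6\|\lambda^\circ\|_\infty/l\le6L\log(10d)/l=o_a(1)$. Therefore $\mathbb E\|h-h'\|_2=o_a(1)l^{-1/2}$. On $\mathcal W$,

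$$(\psi_w)_r=\frac{|\sqrt3+(Z_wh)_r|^2}{1+\|h\|_2^2}.$$

So $(\psi_w)_r=3+2\sqrt3\operatorname{Re}(Z_wh')_r$, up to an error whose expected $\ell_1$ norm is $o_a(1)l^{-1/2}$.

The vector $h'$ is independent of $w_r$. Given $h'$, each entry of $\operatorname{Re}(Z_wh')_r$ is symmetric, with variance $\|h'\|_2^2/2$ and fourth moment $O(\|h'\|_2^4)$. Its expected distance from any constant is thus at least $c\|h'\|_2$. Hence $\mathbb E_\nu\|\psi_w-\varphi\|_1\ge c\,l^{-1/2}$. By concentration, the same lower bound holds outside the exceptional set.

*Separation.* By Auerbach's lemma, there is a projection onto $\operatorname{span}(\varphi,\psi_0)$ of the form $\Pi=\sum_{j\le2}\langle u_j,\cdot\rangle z_j$, with $\|u_j\|_\infty,\|z_j\|_1\le1$. Concentration gives $\|\Pi(\psi_w-\varphi)\|_1\le2\eta$. For $z$ in the span,

$$3\|\psi_w-z\|_1\ge\|(I-\Pi)(\psi_w-\varphi)\|_1\ge c\,l^{-1/2}-2\eta .\qquad∎$$

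### 5.4 The Rank

**Theorem 2** *Fix $\kappa\in(0,3/2)$ and $\varepsilon>0$. There is $a_0>0$ such that for each $a\le a_0$ there is $c_0>0$ with the following property. Under Assumption 1 with any fixed $\beta\in[1/2,\beta_1)$, w.h.p. every minimizer $X$ of $H$ satisfies*

$$\min(K+1,n^{c_0})\le\operatorname{rank}X\le K+1,\qquad K=n^{1-\beta\log5+o(1)}.$$

*In particular, $\operatorname{rank}X=K+1$ if $1-\beta\log5<c_0$.*

*The largest eigenvalue of $X$ is within $\varepsilon$ of $1-2\kappa/3$. The other eigenvalues have a sum within $\varepsilon$ of $\kappa/9$, and each is at most $n^{-c_1}$, where $c_1>0$ may also depend on $\beta$.*

*Proof* Write $X$ as in (4.3) and put $\Delta=\lambda^\star-\lambda^\circ$. For $t\ne0$, let $\lambda^{(t)}$ be the projection of $-b$ onto $\bigcap_{t'\ne t}\mathcal C_{t'}$. By Lemma 2, w.h.p. $\lambda^\star$, $\lambda^\circ$ and all $\lambda^{(t)}$ have polylogarithmic entries.

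For any pixel outside $\Gamma$, take it as the origin of its coset and raise all mask moduli there to $\sqrt3$. Call the resulting block $w^+$. Multiplying each mask by a constant phase does not change $\mathcal A_{w^+}$. After this normalization, $w^+$ has law $\nu$ and is independent of $x$ and of the other cosets.

A union bound over pixels and pairs of pixels therefore allows Lemmas 7 and 8 to be used at every hot pixel. Lemma 8 is used only with test arrays that do not depend on the coset being tested. For a coset $t$ with a saturated pixel, write $y_t,f_t,\psi_t$ for the objects of its block.

*Step 1: raising a modulus lowers the cost.* Suppose that $\bar\lambda_r\le-\kappa/4$ and $\|\lambda_r\|\le C$ for all $r$. Let $v$ be a unit vector with $v=v(0)e_0+o_a(1)$. Raising $|w_r(0)|^2$ from $1/2$ to $3$ changes $v^*S_w(\lambda)v$ by $l^{-1}(\frac52\bar\lambda_r+o_a(1))$. Hence, if the origin is not saturated,

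$$v^*S_{w^+}(\lambda)v\le v^*S_w(\lambda)v-\frac{\kappa}{2l}. \tag{5.6}$$

By Lemma 6, this applies to $\lambda^\circ$. With (4.2) and Lemma 8, it gives $v_t^*S_t(\lambda^\circ)v_t\ge-\eta$ whenever $t\neq0$ and $\mu_t>0$.

*Step 2: the two residuals are close.* By (3.1) and (5.1),

$$\Delta=\sum_t\mu_t\mathcal A_t(v_tv_t^*)-\mathcal A_0(X^\circ)-\tau^\circ\varphi. \tag{5.7}$$

Pairing this with $\Delta$ and using complementarity gives

$$\|\Delta\|^2+\sum_t\mu_tv_t^*S_t(\lambda^\circ)v_t\le-\tau^\circ\langle\Delta,\varphi\rangle .$$

Let $j$ be a coset of least weight among those with a saturated pixel, so that $\mu_j\le C/K$. Feasibility of $\lambda^\star$ gives $f_j+\langle\Delta,\psi_j\rangle\ge0$. Since $\lambda^{(j)}-\lambda^\circ$ does not depend on coset $j$, Lemma 8 gives

$$|\langle\lambda^{(j)}-\lambda^\circ,\psi_j-\varphi\rangle|\le\eta\cdot\mathrm{polylog}.$$

Therefore

$$\|\Delta\|^2+\mu_0v_0^*S_0(\lambda^\circ)v_0+\sum_{t\ne0}\mu_t\big(v_t^*S_t(\lambda^\circ)v_t+\eta\big)\le\omega, \tag{5.8}$$

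where every term on the left is nonnegative and

$$\omega=\eta\cdot\mathrm{polylog}+C|\langle\lambda^\star-\lambda^{(j)},\psi_j-\varphi\rangle| .$$

The projection property of $\lambda^{(j)}$ and (3.1) give

$$\|\lambda^\star-\lambda^{(j)}\|^2\le-\langle S_j(\lambda^{(j)}),X_{jj}\rangle\le\mu_j\cdot\mathrm{polylog}.$$

If $\mu_j=0$, then $\omega=\eta\cdot\mathrm{polylog}$. In every case, (5.4) and $\|\varphi\|\le C$ give $\omega\le n^{-c'}$, where $c'>0$ may depend on $\beta$.

*Step 3: only saturated pixels are used.* By (5.8), $\|\Delta\|\le n^{-c'/2}$. So (5.6) also applies to $\lambda^\star$.

Suppose that $\mu_t>0$ for a coset whose hot pixel is not saturated. Then $S_{w^+}(\lambda^\star)$ has an eigenvalue at most $-\kappa/(2l)$. By (4.1), all its other eigenvalues are at least $g_0$.

On the other hand, Lemma 8 and (5.4) show that

$$S_{w^+}(\lambda^\star)y_{w^+}=f_{w^+}y_{w^+}+\mathcal A_{w^+}^*(\Delta)y_{w^+}$$

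has polynomially small norm. So some eigenvalue is polynomially small in modulus, a contradiction. Hence $\operatorname{rank}X\le K+1$.

*Step 4: every weight is small.* Let coset $t$ contain a saturated pixel. By Lemma 8 and $\ell_1$–$\ell_\infty$ duality, there is an array $u$, determined by $(x,w^0,w^t)$, such that

$$\|u\|_\infty\le1,\qquad\langle u,\varphi\rangle=\langle u,\psi_0\rangle=0,\qquad\langle u,\psi_t\rangle\ge c\,l^{-1/2}.$$

For every other such coset $t'$, Lemma 8 gives $|\langle u,\psi_{t'}\rangle|\le\eta$.

By (5.8) and the spectral gaps, $\sum_{t'}\mu_{t'}(1-|v_{t'}^*y_{t'}|^2)\le C\omega$, including the term $t'=0$. Replacing each $v_{t'}$ by $y_{t'}$ in (5.7) therefore makes an error of at most $C\sqrt\omega$ in $\ell_1$. Pairing (5.7) with $u$ gives

$$\mu_t\le C\sqrt{l\omega}. \tag{5.9}$$

If $\mu_j>0$, all $K$ saturated pixels are used and the rank is $K+1$. If $\mu_j=0$, then (5.9) bounds each weight by $\sqrt\eta\cdot\mathrm{polylog}$. These weights sum to $\kappa/9+o_a(1)$, so at least $n^{c_0}$ of them are positive, with $c_0$ independent of $\beta$.

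The statements on the eigenvalues follow from (4.3) and (5.9). The size of $K$ follows from its binomial law. ∎

## 6 Consequences for Low-rank Methods

Theorem 2 limits the use of the factored cost function, independently of the optimization method.

**Corollary 1** *In the setting of Theorem 2, put $r_*=\min(K+1,n^{c_0})$. The following hold w.h.p.*

1. *If $p<r_*$, then $\min F_p>\min H$.*
2. *If $p\le r_*$, then $F_p$ has no rank deficient local minimizer.*

*If $1-\beta\log5<c_0$, both ranges of $p$ are exact.*

*Proof* The function $F_p$ attains its minimum, which gives statement 1.

Let $Y$ be a local minimizer with $Yz=0$ for a unit vector $z$. The second derivative of $F_p$ along $vz^*$ is $2v^*\operatorname{grad}H(YY^*)v$. So the gradient of $H$ is positive semidefinite and annihilates $Y$, and $YY^*$ minimizes $H$, as in [HGZ15, Theorem 2]. Its rank is below $p$, so $p>r_*$.

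Conversely, a minimizer of rank $K+1$ has a factor for every $p\ge K+1$, and this factor is rank deficient for $p\ge K+2$. ∎

The eigenvalue estimates also bear on dynamic rank reduction. Algorithm 1 of [HGZ15] truncates a factor $Y$ when its smallest singular value is at most $\delta\|Y\|_F/\sqrt p$. For any factor of a minimizer in Theorem 2,

$$\frac{p\,\sigma_p(Y)^2}{\|Y\|_F^2}\le\frac{\kappa}{9-5\kappa}+o_a(1).$$

With the value $\delta=0.9$ used there, any fixed $0<\kappa\le1.4$ and small $a$, the truncation test is therefore triggered at every factor of every global minimizer.

## 7 Conclusion

For octanary masks and Gaussian signals on a sparse sublattice, an arbitrarily small fixed trace penalty can replace the exact rank-one solution of noiseless PhaseLift by solutions of polynomial rank. In part of the parameter range, the number of columns needed by a factored method is determined exactly. Any general low-rank guarantee for (1.1) must therefore assume more than exact recovery and noiseless data. The leading eigenvector still approximates the signal, so the obstruction concerns solving and certifying the convex problem.

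The exponents $a$ and $c_0$ are small and depend on $\kappa$. Signals of full support, the range $\beta<1/2$, and the Gaussian and binary masks used in the experiments of [HGZ15] are not covered. The results are consistent with those experiments, and they give a theoretical reason for the default choice $\kappa=0$ made there.

## A Proof of the uniform estimates used in Lemma 4

**Lemma 9** *For every $\varepsilon>0$ there are $R_1,a_0>0$ with the following property. Let $a\le a_0$, and let $u$ be a fixed array with $\|u\|_\infty\le1$, zero row means and $\max_{r,k}|\hat u_r(k)|\le d^{-1/3}$. For large $n$, a random block satisfies, with probability at least $1-3n^{-11}$,*

$$\|(|Z_wv|-R_1)_+\|\le\varepsilon\quad\text{for all unit }v, \tag{A.1}$$

$$\|\mathcal A_w^*(u)\|\le\varepsilon. \tag{A.2}$$

*Proof* Let $\mathcal E$ be the event that (A.1) fails, or the event that $\pm\langle u,|Z_wv|^2\rangle>\varepsilon$ for some unit $v$, with one fixed sign. Suppose that $\mathbb P(\mathcal E)\ge n^{-11}$, and work conditionally on $\mathcal E$.

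Choose a violating vector $v=v(w)$. Round its real and imaginary parts toward zero to multiples of $d^{-2}$. The violation persists with $\varepsilon/2$. List the pixels $k_1,k_2,\dots$ in order of decreasing $|v|$. At step $j$, reveal first the pair $(k_j,v(k_j))$ and then the $l$ mask values $w(k_j)$.

Let $q_j$ and $p_j$ be the conditional probabilities of these two observed outcomes, and let $\pi$ be the law of $l$ independent octanary entries. The first $J$ steps specify the masks at $J$ distinct pixels. Hence, for every $J$,

$$\prod_{j\le J}q_jp_j\le n^{11}\prod_{j\le J}\pi(w(k_j)).$$

Fix a large integer $J_0$ and put $\theta_j=\min(|v(k_j)|^2,1/J_0)$. These weights decrease and sum to at most one. Taking logarithms and summing by parts gives

$$\sum_j\theta_j\log\frac{p_j}{\pi(w(k_j))}\le\max_j\log\frac1{q_j}+\frac{11\log n}{J_0}.$$

Each pair $(k_j,v(k_j))$ takes at most $d^6$ values, so $\mathbb E\max_j\log(1/q_j)\le7\log d$. The weight $\theta_j$ is known before $w(k_j)$ is revealed. If $\mathrm{KL}_j$ denotes the divergence of the conditional law of $w(k_j)$ from $\pi$, it follows that

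$$\mathbb E\sum_j\theta_j\mathrm{KL}_j\le7\log d+11J_0^{-1}\log n .$$

At each step, use Marton's inequality and fresh randomness to couple $w(k_j)$ to a vector $\tilde w(k_j)$. The conditional law of $\tilde w(k_j)$, given the past and $(k_j,v(k_j))$, is $\pi$.

Split $v=v'+v''$, where $v'$ contains the first $J_0$ entries. Put $V'=Z_wv'$ and $V''=Z_{\tild w}v''$. For $j>J_0$ one has $\theta_j=|v(k_j)|^2$. Parseval's identity and the Cauchy–Schwarz inequality therefore give

$$\mathbb E\|Z_wv-V'-V''\|^2\le C(a+1/J_0)^{1/2}. \tag{A.3}$$

The entries of $V'$ are bounded by $\sqrt{3J_0}$ and are known after step $J_0$. Each entry of $V''$ is a sum of martingale differences from the later steps, with quadratic variation at most $3$. Consequently

$$\mathbb E|V_i''|^4\le C,\qquad\mathbb E\,\overline{V_i'}V_i''=0,\qquad\mathbb E|V_i''|^2=\mathbb E\|v''\|_2^2\quad\text{for all }i.$$

Also $|\langle u,|V'|^2\rangle|\le3J_0d^{-1/3}$. Together with (A.3) and $\bar u=0$, these facts give, for $R_1>\sqrt{3J_0}$,

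$$\mathbb E\|(|Z_wv|-R_1)_+\|\le C(a+1/J_0)^{1/4}+\frac C{R_1-\sqrt{3J_0}},$$

$$\big|\mathbb E\langle u,|Z_wv|^2\rangle\big|\le C(a+1/J_0)^{1/4}+3J_0d^{-1/3}.$$

Choose $J_0$ large, $a_0$ small, and then $R_1$ large. For large $n$ both right-hand sides are below $\varepsilon/2$, which contradicts the choice of $v$. ∎
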